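# Forcing Consensus by Sequential Sampling in Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sequential estimation in a connected multi-agent network is considered, in which each agent observes some of the unknown parameters and the cost penalizes disagreement among the agents. This paper asks whether the rule that selects the agents and stops the sampling can make the disagreement negligible, without altering or discarding any measurement, and while keeping the total cost of optimal order. For regular models (asymptotically linear local posterior means with nonsingular error covariances) and vanishing sampling cost, the question is settled in terms of the agent–parameter graph. Consensus can always be forced on a tree, and never on a graph with two independent cycles. With exactly one cycle, it can be forced if and only if the error covariances along the cycle are not proportional to marginals of a single covariance matrix. A rule that chooses the sample sizes with hindsight succeeds if and only if every group of agents has fewer than two agreement constraints per member. Finally, once a parameter is shared, no sequential strategy is weakly asymptotically pointwise optimal for this cost.**

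## I. INTRODUCTION

In many networks, several agents measure the same quantity independently. Neighboring substations in a power grid, cameras with overlapping views, and laboratories in a comparison study are examples. Close agreement among such agents is commonly read as evidence that their estimates are reliable. When the data is acquired adaptively, however, the agreement also depends on the scheduler, which watches the estimates and decides who measures next. It is therefore useful to know in which networks scheduling alone can produce agreement.

This paper studies that question in the model of Sihag, Heydari, and Tajer [1], whose cost adds a consistency penalty to the local posterior risks. The two terms behave differently. To first order, a posterior variance depends only on the number of measurements. The disagreement is an observable random quantity, and the scheduler can try to steer it. The difficulty is that one measurement moves all the estimates of an agent, so that removing one discrepancy creates others. For connected networks and regular models, we determine exactly when the penalty can be made negligible at a total cost of optimal order.

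Asymptotic pointwise optimality was introduced in [2] and extended to controlled sampling in [3] and [4]. A related formulation with shared and private parameters is studied in [5]. The distinction of the present setting is that its normalized cost remains random in the limit, even given the parameters. One consequence is that the optimality asserted in [1] cannot hold (Theorem 3). That optional stopping can steer a single scalar statistic is classical [6], and our treatment of trees iterates that idea.

The closest mathematical results concern random walks whose step law is selected adaptively. Peres, Popov, and Sousi [7] give a trace condition on the covariances that ensures transience, and construct a recurrent walk from $d$ laws in dimension $d$. Eldan, Nazarov, and Peres [8] show that fewer than $d$ nonsingular laws in dimension $d\ge3$ always meet the trace condition. In a network with $K$ agents and $\beta$ independent cycles, the disagreement has dimension $K-1+\beta$ and is driven by $K$ laws, which are typically singular. Our impossibility result for $\beta\ge2$ is thus the counterpart of [8], and it uses the Lyapunov method of [7]. The case $\beta=1$ is the critical one, with as many laws as dimensions, for which these studies give no exact criterion. The main contribution of this paper is such a criterion for networks, with a policy that attains it. It turns out to involve the matrix completion inequalities of Barrett, Johnson, and Tarazaga [9].

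In another direction, choosing the sample sizes with hindsight is related to intersections of Brownian paths [10] and zeros of additive processes [11]. We use the standard methods of that theory to obtain an explicit condition on the network, which shows how much is gained by seeing the data in advance.

## II. MODEL AND FORMULATION

### A. Data Model

Consider agents $\mathcal U\triangleq\{1,\dots,K\}$, with $K\ge2$, and parameters $X_1,\dots,X_m$ that have a prior density. Agent $i$ observes the parameters indexed by $\mathcal I_i$, and $\mathcal S_j$ is the set of agents observing $X_j$. Let $G$ be the bipartite graph with edge set $\mathcal E\triangleq\{(i,j):j\in\mathcal I_i\}$. Throughout, $G$ is assumed connected, and its number of independent cycles is
$$\beta\triangleq|\mathcal E|-K-m+1 .$$

Under $\mathbb P_x$, the law given that the parameters equal $x$, each agent has a sequence of i.i.d. measurements, and the sequences are independent. At each time, a control policy $\mu$ selects one agent, which takes its next measurement, until a stopping time $T$. Both decisions may use all past data and independent randomization. Let $N_i(t)$ be the number of measurements of agent $i$ up to time $t$, and let $\boldsymbol N(t)\triangleq(N_i(t))_i$.

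Each agent forms its posterior from the prior and the likelihood of its own measurements. After $k$ of them, its posterior mean is $\eta^i(k)\in\mathbb R^{\mathcal I_i}$, and the sum of its posterior variances is $v^i(k)>0$. Write $x^i\triangleq(x_j)_{j\in\mathcal I_i}$.

**Assumption 1** (regularity at $x$). *For every $i$, $\mathbb P_x$-almost surely,*
$$\eta^i(k)=x^i+\frac1k\sum_{l=1}^k\xi^i_l+o(k^{-1/2}),\qquad k\,v^i(k)\to\operatorname{tr}\Sigma_i , \tag{1}$$
*where $\xi^i_l$ is a fixed function of the $l$-th measurement of agent $i$, with mean zero and positive definite covariance $\Sigma_i=\Sigma_i(x)$.*

This is the usual large-sample expansion, with $\Sigma_i$ the inverse Fisher information. It holds, with remainder $O(1/k)$, in the linear Gaussian model simulated in [1]. By Donsker's theorem,
$$R^i_n(s)\triangleq\sqrt n\,\big(\eta^i(\lfloor ns\rfloor)-x^i\big)\ \Rightarrow\ R^i(s)\triangleq W^i(s)/s \tag{2}$$
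locally uniformly on $(0,\infty)$, where the $W^i$ are independent Brownian motions with covariances $\Sigma_i$. For $\boldsymbol s\in(0,\infty)^K$ we write $R(\boldsymbol s)\triangleq(R^i(s_i))_i\in\mathbb R^{\mathcal E}$, and similarly for $R_n$. The vector of current posterior means is $\eta\triangleq(\eta^i(N_i(t)))_i$.

### B. Problem Formulation

With $\mathbb E_i$ denoting the posterior expectation of agent $i$, the cost of [1] is $\bar J\triangleq J+ct$, where $c>0$ and
$$J\triangleq\sum_{(i,j)\in\mathcal E}\mathbb E_i\big[(X_j-\hat X^i_j)^2\big]+C,\qquad C\triangleq\frac12\sum_j\sum_{i,k\in\mathcal S_j}(\hat X^i_j-\hat X^k_j)^2 . \tag{3}$$

For $y\in\mathbb R^{\mathcal E}$, let $\bar y_j$ be the average of $y^i_j$ over $i\in\mathcal S_j$, and define the orthogonal projection $(\Pi y)^i_j\triangleq y^i_j-\bar y_j$. Its range has dimension $|\mathcal E|-m=K-1+\beta$. We use the estimators of [1], which minimize (3) and are given by $\hat X^i_j=(\eta^i_j+|\mathcal S_j|\bar\eta_j)/(1+|\mathcal S_j|)$. Substitution gives $J=\sum_iv^i(N_i)+H(\eta)$, where
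$$H(y)\triangleq\sum_{(i,j)\in\mathcal E}\frac{|\mathcal S_j|}{1+|\mathcal S_j|}\big((\Pi y)^i_j\big)^2,\qquad C=\sum_{(i,j)\in\mathcal E}\frac{|\mathcal S_j|}{(1+|\mathcal S_j|)^2}\big((\Pi\eta)^i_j\big)^2 . \tag{4}$$

Set $n\triangleq\lceil c^{-1/2}\rceil$. By (1), uniformly for $\boldsymbol s=\boldsymbol N/n$ in compact subsets of $(0,\infty)^K$,
$$n\bar J=\Phi(\boldsymbol s)+H(R_n(\boldsymbol s))+o(1),\qquad\Phi(\boldsymbol s)\triangleq\sum_i\Big(s_i+\frac{\operatorname{tr}\Sigma_i}{s_i}\Big). \tag{5}$$
The best achievable order of $\bar J$ is $\sqrt c$, and with fixed sample sizes of order $n$, the penalty $C$ has this same order.

**Definition 1.** *A family of strategies indexed by $c$ is* order-optimal *if $\bar J(T)/\sqrt c$ is bounded in probability as $c\to0$. It* forces consensus *if, in addition, $C(T)/\sqrt c\to0$ in probability.*

Order-optimality is equivalent to tightness of $\boldsymbol N(T)/n$ in $(0,\infty)^K$. One direction follows from (5). The other follows from $\bar J\ge cT+\sum_iv^i(N_i)$ and $\inf_k(k+1)v^i(k)>0$. Hence, when consensus is forced, the posterior standard deviations remain of order $c^{1/4}$, while the estimates agree to within $o(c^{1/4})$.

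## III. SEQUENTIAL DECISION RULES

In this section, we design rules for networks with $\beta\le1$. They are composed of *moves*. For a linear form $\lambda$ of $\eta$, the move $(i,\lambda)$ samples agent $i$, at least once, until $\lambda$ is zero or has a sign different from its initial one.

### A. Routines on a Cycle

Let $\beta=1$, and label the cycle $j_0,i_1,j_1,\dots,i_L,j_L=j_0$, where $L\ge2$. Write the block of $\Sigma_{i_r}$ indexed by $(j_{r-1},j_r)$ as
$$\begin{pmatrix}a_r^2&a_rb_r\cos\theta_r\\a_rb_r\cos\theta_r&b_r^2\end{pmatrix},\qquad a_r,b_r>0,\quad\theta_r\in(0,\pi). \tag{6}$$

**Definition 2.** *The cycle is* coherent *at $x$ if*
$$\prod_{r=1}^La_r=\prod_{r=1}^Lb_r \tag{7}$$
*and, for every $F\subseteq\{1,\dots,L\}$ of odd size,*
$$\sum_{r\in F}\theta_r-\sum_{r\notin F}\theta_r\le(|F|-1)\pi . \tag{8}$$

**Remark 1.** *By [9] (see also [12, Corollary 2.1]), the inequalities (8) hold if and only if there are unit vectors $u_0,\dots,u_L=u_0$ with $u_{r-1}^Tu_r=\cos\theta_r$. For $L=2$, both statements reduce to $\theta_1=\theta_2$. Hence the cycle is coherent exactly when the blocks (6) are positive multiples of the corresponding blocks of one positive semidefinite matrix.*

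Choose signs $\sigma_r\in\{\pm1\}$ and define the discrepancies, with indices modulo $L$,
$$Z_r\triangleq\sigma_r\big(\eta^{i_r}_{j_r}-\eta^{i_{r+1}}_{j_r}\big). \tag{9}$$
Agent $i_r$ affects only $Z_{r-1}$ and $Z_r$. The move $\mathsf F_r\triangleq(i_{r+1},Z_r)$ therefore passes discrepancy $r$ forward, and $\mathsf B_r\triangleq(i_r,Z_r)$ passes it backward. We use two types of *rounds*.

1) **Circulation:** Perform $\mathsf F_0,\mathsf F_1,\dots,\mathsf F_{L-1}$.

2) **Splitting:** Perform $(i_1,Z_0-Z_1)$ and set $r=1$. While $0<r<L$, do the following. If $Z_0Z_r>0$, perform $\mathsf F_r$ and increase $r$ by one. Otherwise, perform $\mathsf B_r$ and decrease $r$ by one.

A *routine* is specified by a labeling of the cycle (starting point and orientation), the signs, and a type of round. It performs $\mathsf F_1,\dots,\mathsf F_{L-1}$ once and then repeats its round. There are finitely many routines.

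In the *Brownian model*, each $\eta^i$ performs an independent Brownian motion with covariance $\Sigma_i$ while agent $i$ is selected, and a move ends exactly when its form vanishes.

**Lemma 1.** *Suppose that the cycle is not coherent. Then there is a routine that, in the Brownian model and from any initial $Z$ with a density, almost surely completes its infinitely many rounds in finite time, with $Z\to0$ along the ends of the rounds.*

*Proof:* See Appendix A.

### B. Stopping Rule and Control Policy

The *core* is the cycle if $\beta=1$, and agent 1 if $\beta=0$. For an agent $i$ outside the core, let $j(i)$ be the first parameter on its path to the core. Let $p(i)$ be the next agent on that path or, if $j(i)$ lies on the cycle, a cycle agent adjacent to $j(i)$. Fix a tolerance $\epsilon>0$.

1) **Control Policy:** The policy runs in epochs $k=0,1,\dots$, which use the routines in cyclic order. Epoch $k$ has three stages.
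   - Bring every agent to $2^kn$ measurements.
   - If $\beta=1$, run the routine until a round ends with $K|Z|^2<\epsilon/(2n)$.
   - For the agents outside the core, in order of increasing distance from it, perform $\big(i,\ \eta^i_{j(i)}-\eta^{p(i)}_{j(i)}\big)$.

   The epoch is abandoned as soon as some agent has $2^{k+1}n$ measurements.

2) **Stopping Time:**
$$T^*\triangleq\inf\{t:\ \min_iN_i(t)\ge n,\ \ |\Pi\eta|^2\le\epsilon/n\}. \tag{10}$$

By (1), $T^*$ is finite almost surely, and by (4), $C(T^*)\le\epsilon\sqrt c$. The rules use only the posterior means, and require no estimate of the matrices $\Sigma_i$.

## IV. PERFORMANCE ANALYSIS

The main result is that these rules succeed whenever any sequential strategy does.

**Theorem 1.** *Let $G$ be connected and let Assumption 1 hold at $x$.*

*(i) Suppose that $\beta=0$, or that $\beta=1$ and the cycle is not coherent at $x$. Then, for a suitable $\epsilon(c)\to0$, the rules of Section III-B force consensus under $\mathbb P_x$. If these hypotheses hold for prior-almost every $x$, a single choice of $\epsilon(c)$ forces consensus under the joint law of the parameters and the data.*

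*(ii) In all other cases, for every $\delta\in(0,1)$ there is $A<\infty$ such that, for all $\epsilon\in(0,1)$,*
$$\limsup_{c\to0}\ \sup_{\mu,T}\ \mathbb P_x\Big(\boldsymbol N(T)/n\in[\delta,1/\delta]^K,\ \ C(T)\le\epsilon\sqrt c\Big)\le\frac{A}{\log(1/\epsilon)} . \tag{11}$$
*Hence every order-optimal family satisfies $\lim_{\epsilon\to0}\limsup_{c\to0}\mathbb P_x(C(T)\le\epsilon\sqrt c)=0$, even if it is designed with knowledge of $x$.*

*Proof:* See Appendices B and C.

For comparison, a *hindsight rule* sees all $K$ infinite sequences and then selects $\boldsymbol N$. Agent $i$ uses, and pays for, its first $N_i$ measurements. Definition 1 applies without change.

**Theorem 2.** *Under Assumption 1, hindsight rules can force consensus under $\mathbb P_x$ if and only if*
$$D(\mathcal A)\triangleq\sum_j\big(|\mathcal S_j\cap\mathcal A|-1\big)^+<2|\mathcal A|\qquad\text{for every nonempty }\mathcal A\subseteq\mathcal U. \tag{12}$$

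*Proof:* See Appendix D.

Here $D(\mathcal A)$ counts the agreement constraints within $\mathcal A$. Since $\beta\le1$ means $D(\mathcal U)\le K$, a sequential rule can meet at most one constraint per agent. A hindsight rule can meet nearly two, regardless of the covariances.

Finally, following [1] and [4], a family is *weakly asymptotically pointwise optimal* if, for every $\epsilon>0$ and every competing family with terminal cost $\bar J'$, we have $\mathbb P(\bar J\le(1+\epsilon)\bar J')\to1$ as $c\to0$.

**Theorem 3.** *Let $G$ be connected, with $K\ge2$. Under Assumption 1, no family of sequential strategies is weakly asymptotically pointwise optimal under $\mathbb P_x$. The same is true under the joint law if Assumption 1 holds for prior-almost every $x$.*

*Proof:* See Appendix E.

**Remark 2.** *Theorem 3 conflicts with the conclusion drawn from [1, Theorem 1], which states that $tJ$ converges in probability to a function of the parameters. The discrepancy is already visible in the linear Gaussian model. There the policy of [1] samples in fixed proportions, independently of the data, and by (2) the term $tH(\eta)$ has a nondegenerate limit law.*

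## V. EVALUATION ON EXAMPLE NETWORKS

In this section, we evaluate the criteria in closed form. In the ring and the grid, each pair of neighboring agents shares one parameter. In the ring, all blocks (6) are equal, with standard deviations $a,b$ and correlation $\rho$.

| Network | Sequential rules force consensus | Hindsight rules force consensus |
|---|---|---|
| The four-agent network of [1, Section V] (a tree) | always | always |
| Two agents, two common parameters | iff their blocks are not proportional | always |
| Two agents, three common parameters | never | always |
| Two agents, four or more common parameters | never | never |
| Ring, $L$ even | iff $a\ne b$ | always |
| Ring, $L$ odd | iff $a\ne b$ or $\rho<-\cos(\pi/L)$ | always |
| Planar rectangular grid with at least two squares | never | always |

For the ring, (8) reads $(2|F|-L)\theta\le(|F|-1)\pi$, which can fail only when $|F|=L$. Thus, on a triangle with $a=b$, consensus can be forced exactly when the error correlation is below $-1/2$.

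## VI. CONCLUSION

We have characterized the connected networks in which sampling decisions alone can make regular local estimates agree, at a cost of optimal order. Two independent cycles rule this out for every sequential strategy, and one cycle does so exactly when it is coherent. Ruling it out under hindsight requires a group of agents with at least two constraints per member. We have not determined the fastest rate at which the disagreement can be made to vanish.

## APPENDIX A: PROOF OF LEMMA 1

Define $\alpha_r\in(0,\pi)$ by $\cos\alpha_r=\sigma_{r-1}\sigma_r\cos\theta_r$. While $i_r$ is selected, $Z_{r-1}/a_r$ and $Z_r/b_r$ are standard Brownian motions with correlation $-\cos\alpha_r$. Since $1-2e^{\mathrm i\alpha}\cos\alpha+e^{2\mathrm i\alpha}=0$, the process
$$w_r\triangleq Z_{r-1}/a_r+e^{\mathrm i\alpha_r}Z_r/b_r \tag{13}$$
is then an isotropic planar Brownian motion. We use the following standard fact.

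**(P)** *If an isotropic planar Brownian motion $w$ runs until it leaves an open half-plane not containing $0$, the increment of $\log|w|$ has mean zero and variance at most $\pi^2$.*

Indeed, $\log w$ is a conformal local martingale. Its imaginary part stays in an interval of length $\pi$, and its real part has the same quadratic variation.

*Step 1: Reduction to one round.* Every round starts and ends with $Z_1=\dots=Z_{L-1}=0$ and, almost surely, $Z_0\ne0$. Let $\varrho$ be the factor by which a round multiplies $|Z_0|$, and let $\chi$ be its duration divided by the initial $Z_0^2$. By scaling, the symmetry $Z\mapsto-Z$, and the strong Markov property, the pairs $(\varrho,\chi)$ of successive rounds are i.i.d.

A move whose form starts at $z$ lasts $z^2\tau$ and displaces the other active coordinate ($Z_1$, for the opening move of a splitting round) by $z\kappa$. The law of $(\tau,\kappa)$ depends only on which move it is. Here $\tau$ is a Brownian hitting time and $\kappa$ has a nondegenerate, possibly shifted, Cauchy law.

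Consequently, at each sign test after the first, both outcomes have conditional probability at least some $p_0>0$. The number $\nu$ of moves in a round therefore has a geometric tail. Since $\chi\le\nu\prod_{l\le\nu}(1\vee\tau_l)(1\vee\kappa_l^2)$, we obtain $\mathbb E\log^+\chi<\infty$.

It suffices to find a routine with $\mathbb E\log\varrho<0$. By the strong law, $|Z_0|$ then decays exponentially along the rounds, while $\chi$ grows subexponentially, so the durations are summable.

*Step 2: Condition (7) fails.* Apply (P) to $w_r$ during $\mathsf F_{r-1}$. The move starts with $|w_r|=|Z_{r-1}|/a_r$ and ends with $|w_r|=|Z_r|/b_r$. A circulation round thus has $\mathbb E\log\varrho=\sum_r\log(b_r/a_r)\ne0$. Reversing the orientation changes the sign, so one orientation works.

*Step 3: Condition (7) holds and (8) fails for some $F$.* Label the cycle so that $L\in F$. Because $|F|-1$ is even, we can choose the signs so that $\sigma_{r-1}\sigma_r=-1$ exactly for $r\in F\setminus\{L\}$. For these $r$ we have $\alpha_r=\pi-\theta_r$, and otherwise $\alpha_r=\theta_r$. With $\varphi_r\triangleq\alpha_1+\dots+\alpha_r$, the failure of (8) becomes
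$$0=\varphi_0<\varphi_1<\dots<\varphi_{L-1}<\alpha_L<\pi. \tag{14}$$

Set $g_0\triangleq1$ and $g_r\triangleq g_{r-1}a_r/b_r$, so that $g_L=1$ by (7). Define
$$y_r\triangleq g_rZ_r,\qquad\ell\triangleq\sum_{r=0}^{L-1}y_re^{\mathrm i\varphi_r},\qquad\ell'\triangleq y_{L-1}+e^{\mathrm i\alpha_L}y_0=g_{L-1}a_Lw_L .$$
While an agent $i_r$ with $r<L$ is selected, the increments of $\ell$ are $g_{r-1}a_re^{\mathrm i\varphi_{r-1}}$ times those of $w_r$. In a splitting round, each move other than $\mathsf F_{L-1}$ therefore runs the isotropic motion $\ell$ until it leaves an open half-plane. We check that $\ell\ne0$ on this half-plane, noting that only $y_0$ and $y_r$ are nonzero when $\mathsf F_r$ or $\mathsf B_r$ begins.

- In the opening move, $\ell=y_0+y_1e^{\mathrm i\alpha_1}$ vanishes only at $Z_0=Z_1=0$, which is on the boundary.
- In $\mathsf F_r$ with $1\le r\le L-2$, $y_0$ is fixed and $y_0y_r>0$. Hence $\operatorname{Im}(e^{-\mathrm i\varphi_{r+1}}\ell)=-y_0\sin\varphi_{r+1}-y_r\sin\alpha_{r+1}\ne0$.
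- In $\mathsf B_r$ with $r\ge2$, $y_0$ is fixed and $y_0y_r<0$. Hence $\operatorname{Im}(e^{-\mathrm i\varphi_{r-1}}\ell)=-y_0\sin\varphi_{r-1}+y_r\sin\alpha_r\ne0$.
- In $\mathsf B_1$, $\operatorname{Im}\ell=y_1\sin\alpha_1\ne0$.

Thus (P) applies to $\ell$ in all these moves. It applies to $\ell'$ in $\mathsf F_{L-1}$, which, if performed, ends the round. That move begins with $y_0y_{L-1}>0$, so at its start (14) gives
$$|\ell|^2-|\ell'|^2=2y_0y_{L-1}(\cos\varphi_{L-1}-\cos\alpha_L)>0 .$$
Let $\Delta\triangleq\log(|\ell|/|\ell'|)$ at that moment. It is positive, and it is bounded because $\alpha_L<\pi$. At both ends of the round, $|\ell|=|\ell'|=|Z_0|$. Optional stopping, justified by (P) and $\mathbb E\nu<\infty$, yields
$$\mathbb E\log\varrho=-\mathbb E\big[\Delta\,;\ \mathsf F_{L-1}\text{ is performed}\big].$$
The event has probability at least $p_0^{L-2}$, so $\mathbb E\log\varrho<0$. ∎

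## APPENDIX B: PROOF OF THEOREM 1(i)

*Step 1: A favorable event.* Run the routine of Lemma 1 on the limit paths $R^i$, with every agent starting at $s=1$. Let $\Omega_0$ be the event that the following both hold, omitting (a) if $\beta=0$.

(a) All rounds are completed with the agents' clocks confined to a compact subset of $[1,2)$, and $Z\to0$ along the ends of the rounds. In each move, the form starts away from zero, and it would take the opposite sign arbitrarily soon after its first zero if the agent continued.

(b) For each $i$ outside the core, $R^i_{j(i)}$ takes values above $h_i$ and below $-h_i$ on $(1,2)$, where $h_i\triangleq\max_{[1,2]}|R^{p(i)}_{j(i)}|$.

We claim that $\mathbb P(\Omega_0)>0$. By time inversion, $\widetilde W^i(t)\triangleq R^i(1/t)$ is a Brownian motion with covariance $\Sigma_i$. In the clock $u=1-1/s$, the path $R^i$ is therefore a Brownian bridge of unit length from $R^i(1)$ to $0$. On $u\in[0,1/2]$, its law is equivalent to that of a Brownian motion started at $R^i(1)$. Moves are unaffected by a change of clock, so we may check (a) in the Brownian model with time limit $1/2$.

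In that model, the crossing property holds almost surely, and the total time is finite by Lemma 1. Multiplying the initial $Z$ by $h$ multiplies the total time by $h^2$ in law. For small $h$, the time is thus below $1/2$ with positive probability. The initial $Z$ is a nondegenerate Gaussian vector, whose law is equivalent to that of $hZ$, so (a) has positive probability. Conditioning successively outward from the core, each requirement in (b) also has positive probability. This proves the claim.

*Step 2: Some epoch is favorable.* Let $\Omega_k$ be the same event for $2^{k/2}R(2^k\cdot)$, which has the law of $R$. It depends only on $\widetilde W$ on $(0,2^{-k}]$. Among the epochs that use the routine of Lemma 1 (all epochs, if $\beta=0$), infinitely many $\Omega_k$ occur with probability at least $\mathbb P(\Omega_0)$. By Blumenthal's zero–one law, this probability is one.

*Step 3: Passage to the measurements.* By Skorokhod representation, assume that $R_n\to R$ locally uniformly, almost surely. Fix $\epsilon$, one of these epochs $k$, and an outcome in $\Omega_k$. The moves of the epoch start from the deterministic allocation $2^kn\boldsymbol 1$.

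In the limit, a round ends with $K|Z|^2<\epsilon/2$ after finitely many moves. By the crossing property and induction over these moves, their discrete end times, divided by $n$, converge to the limiting ones. The sign tests eventually agree, because the tested quantities are nonzero in the limit. For large $n$, the second stage is thus completed before the epoch is abandoned.

By (b), every move of the third stage is also completed. Each leaves a rescaled discrepancy no larger than the largest jump of $R_n$ on $[2^k,2^{k+1}]$, which tends to zero. If these discrepancies were exactly zero, we would have $|\Pi\eta|^2\le K|Z|^2$. Hence $n|\Pi\eta|^2\le\epsilon/2+o(1)$ at the end of the epoch, and $T^*\le K2^{k+1}n$ for large $n$. With Step 2, this shows that
$$q_k(x)\triangleq\inf_{\epsilon\in\{1,1/2,1/3,\dots\}}\ \liminf_{n\to\infty}\ \mathbb P_x\big(T^*\le K2^{k+1}n\big)\to1\quad\text{as }k\to\infty. \tag{15}$$

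*Step 4: Choice of tolerance.* Choose an increasing sequence $n_l$ such that, for $\epsilon=1/l$, $n\ge n_l$, and $k\le l$, the probability in (15) is at least $q_k(x)-1/l$. Use $\epsilon=1/l$ for $n_l\le n<n_{l+1}$. Then $T^*/n$ is tight, $N_i(T^*)\ge n$, and $C(T^*)/\sqrt c\to0$. Under the joint law, Fatou's lemma gives the same lower bounds with $\mathbb E\,q_k(X)\to1$, and the same construction applies. ∎

## APPENDIX C: PROOF OF THEOREM 1(ii)

*Step 1: A part of the disagreement that cannot be steered.* We construct a nonzero linear map $\Lambda y=\sum_i\Lambda_iy^i$ with $\Lambda=\Lambda\Pi$, such that $M_i\triangleq\Lambda_i\Sigma_i\Lambda_i^T$ satisfies
$$\operatorname{tr}M_i\ge2\lambda_{\max}(M_i)\qquad\text{for all }i. \tag{16}$$
This is the non-strict form of the trace condition of [7].

If $\beta\ge2$, the complexified range of $\Pi$ has dimension at least $K+1$. Any $K$ homogeneous polynomials of positive degree in more than $K$ complex variables have a common nonzero root [13, Theorem I.7.2]. Hence this range contains a vector $\omega\ne0$ with $(\omega^i)^T\Sigma_i\omega^i=0$ for all $i$. Let $\Lambda y$ consist of the real and imaginary parts of $\omega^Ty$. Every $M_i$ is then a multiple of the $2\times2$ identity.

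If $\beta=1$ and the cycle is coherent, take all $\sigma_r=1$, the vectors $u_r$ of Remark 1, and the weights $g_r$ of Appendix A. Regarding (9) as linear forms, set $\Lambda y\triangleq\sum_{r=0}^{L-1}g_rZ_r(y)u_r$. Agents off the cycle have $\Lambda_i=0$. The span of $u_{r-1},u_r$ is isometric to $\mathbb C$ through $u_{r-1}\mapsto1$, $u_r\mapsto e^{\mathrm i\theta_r}$. Under this isometry, the contribution of $i_r$ is $g_{r-1}a_r$ times its contribution to (13). Hence $M_{i_r}$ is a multiple of a rank-two orthogonal projection, and (16) holds.

*Step 2: A Lyapunov function.* Let $f(z)\triangleq\psi(q)$, where $q\triangleq|z|^2+\epsilon$ and $\psi(q)\triangleq\log q+q^{1/4}$. Since $\psi''<0$, (16) gives
$$\tfrac12\operatorname{tr}(M_i\nabla^2f)=\psi'\operatorname{tr}M_i+2\psi''z^TM_iz\ge(\psi'+q\psi'')\operatorname{tr}M_i=\tfrac1{16}q^{-3/4}\operatorname{tr}M_i . \tag{17}$$
Moreover, $|\nabla f|\le2q^{-1/2}+q^{-1/4}$, and for fixed $\epsilon$ the second and third derivatives of $f$ are bounded.

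*Step 3: Its drift.* Let $k_0\triangleq\lceil\delta n\rceil$ and $t_n\triangleq\lfloor Kn/\delta\rfloor$. Enlarge the filtration by revealing the first $k_0$ measurements of every agent at time zero. Define
$$\zeta^i(k)\triangleq\frac{\sqrt n}{k}\sum_{l\le k}\Lambda_i\xi^i_l,\qquad\zeta_t\triangleq\sum_i\zeta^i(N_i(t)\vee k_0),\qquad S_n\triangleq\max_i\max_{k_0\le k\le t_n}|\zeta^i(k)| .$$
By Doob's inequality, $\mathbb ES_n^2$ is bounded. By Donsker's theorem, $S_n$ converges in law to a variable with all moments finite.

Fix $B>0$. Let $\tau$ be the minimum of $T$, $t_n$, and the first time at which some summand of $\zeta_t$ has norm above $B$. Below, the constants $A_1,A_2,\dots$ do not depend on $\epsilon$, $B$, $n$, or the strategy. The $o(\cdot)$ terms are for fixed $\epsilon$ and $B$, uniformly over strategies.

Suppose that $t<\tau$ and agent $i$ is selected next, with $N_i(t)=k$. If $k<k_0$ or $\Lambda_i=0$, then $\zeta_{t+1}=\zeta_t$. Otherwise,
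$$\zeta_{t+1}-\zeta_t=\frac{\sqrt n\,\Lambda_i\xi^i_{k+1}-\zeta^i(k)}{k+1},$$
where the new term $\xi^i_{k+1}$ is independent of the past. For an increment $h$, the second-order Taylor remainder of $f$ is $O(|h|^2\wedge|h|^3)$, and its expectation is $o(1/n)$ by dominated convergence. By (17), the conditional mean of $f(\zeta_{t+1})-f(\zeta_t)$ is thus at least
$$\frac{n\operatorname{tr}M_i}{16(k+1)^2}\,q^{-3/4}-\frac{|\zeta^i(k)|}{k+1}\big(2q^{-1/2}+q^{-1/4}\big)-o(1/n)\ \ge\ -\frac{A_1}{n}\big(1+|\zeta^i(k)|^3\big)-o(1/n).$$
The last step is Young's inequality, using $\operatorname{tr}M_i>0$ and $k\asymp n$. Summing over $t<\tau$,
$$\mathbb Ef(\zeta_\tau)\ge\mathbb Ef(\zeta_0)-A_2\big(1+\mathbb E(S_n\wedge B)^3\big)-o(1).$$

*Step 4: Conclusion.* The vector $\zeta_0$ converges in law to a nonzero centered Gaussian vector $\zeta$. Hence $\liminf\mathbb Ef(\zeta_0)\ge\mathbb E\log|\zeta|^2>-\infty$, and so $\liminf\mathbb Ef(\zeta_\tau)\ge-A_3$. Also $\mathbb Ef^+(\zeta_\tau)\le A_4$, because $|\zeta_\tau|\le KS_n$. Therefore $\limsup\mathbb Ef^-(\zeta_\tau)\le A_3+A_4$.

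On the event in (11), if $S_n\le B$, then $\tau=T$. By (1), we then have $\zeta_T=\sqrt n\,\Lambda\Pi\eta+o(1)$, with an error bound that does not depend on the strategy. By (4), outside an event of vanishing probability, $|\zeta_T|^2\le A_5\epsilon$. For small $\epsilon$, this implies $f^-(\zeta_\tau)\ge\frac12\log(1/\epsilon)$. By Markov's inequality, the left side of (11) is at most
$$\frac{2(A_3+A_4)}{\log(1/\epsilon)}+\limsup_n\mathbb P_x(S_n>B).$$
Letting $B\to\infty$ proves (11) for small $\epsilon$, and enlarging $A$ covers the remaining values. The last assertion follows from the tightness of $\boldsymbol N(T)/n$. ∎

## APPENDIX D: PROOF OF THEOREM 2

Let $\Xi(\boldsymbol t)\triangleq\Pi\big((\widetilde W^i(t_i))_i\big)$, so that $\Pi R(\boldsymbol s)=\Xi(1/s_1,\dots,1/s_K)$. This field takes values in the range $V$ of $\Pi$, of dimension $D\triangleq D(\mathcal U)$. The increment $\Xi(\boldsymbol t)-\Xi(\boldsymbol t')$ has covariance $\sum_i|t_i-t_i'|\Gamma_i$, where the range of $\Gamma_i$ is the image $V_i$ under $\Pi$ of the coordinates of agent $i$.

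*Necessity.* Suppose that $D(\mathcal A)\ge2|\mathcal A|$. We show that $\Xi$ has no zero in $(0,\infty)^K$. Agreement in the network implies agreement within $\mathcal A$, and connectivity is not needed for this step, so we may assume $\mathcal A=\mathcal U$.

We follow Lévy's proof that planar Brownian motion has zero area (see [14]). Let $\upsilon<\infty$ be the expected volume of $\Xi([0,1]^K)$. By scaling, $\Xi([0,2]^K)$ has expected volume $2^{D/2}\upsilon\ge2^K\upsilon$. It is the union of the images of $2^K$ unit cubes, each of expected volume $\upsilon$. Hence $\Xi([0,1]^K)\cap\Xi([1,2]^K)$ has volume zero almost surely.

After subtracting $\Xi(\boldsymbol 1)$, these two sets are independent copies of $\Xi([0,1]^K)$. Thus $\int_V\mathbb P(z\in\Xi([0,1]^K))^2dz=0$, and by scaling the entire range of $\Xi$ has volume zero. For each $\delta>0$, the vector $\Xi(\delta\boldsymbol 1)$ has a density and is independent of the later increments. So $\Xi$ almost surely has no zero in $[\delta,\infty)^K$.

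It follows that $\min_{[\delta,1/\delta]^K}|\Pi R|>0$ almost surely. By (2), (4), and tightness, no order-optimal family forces consensus.

*Sufficiency.* We first show that (12) implies
$$\int_{[0,1]^K}\det\Big(\sum_it_i\Gamma_i\Big)^{-1/2}d\boldsymbol t<\infty. \tag{18}$$
By relabeling, it suffices to treat the region $t_1\ge\dots\ge t_K$. Let $d_i$ be the increase in dimension when $V_i$ is added to $V_1+\dots+V_{i-1}$. Write each $\Gamma_i$ as a sum of rank-one positive semidefinite matrices, and greedily retain $d_i$ of them so that the retained directions form a basis of $V$. This bounds the determinant below by a constant times $\prod_it_i^{d_i}$.

The quotient $V/(V_1+\dots+V_{k-1})$ is the space of disagreements among agents $k,\dots,K$. Hence $\sum_{i\ge k}d_i=D(\{k,\dots,K\})$, and (12) gives $\sum_{i\ge k}(1-d_i/2)>0$ for every $k$. Integrating in the order $t_K,\dots,t_1$ proves (18).

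For $h\in(0,1)$, let $U_h$ be the volume of $\{\boldsymbol t\in[1,2]^K:|\Xi(\boldsymbol t)|\le h\}$. Then $\mathbb EU_h\ge h^D/A$ for a constant $A$. The vector $\Xi(\boldsymbol 1)$ has a bounded density and is independent of the later increments, so
$$\mathbb P\big(|\Xi(\boldsymbol t)|\le h,\ |\Xi(\boldsymbol t')|\le h\big)\le A'h^{2D}\det\Big(\sum_i|t_i-t_i'|\Gamma_i\Big)^{-1/2}.$$
By (18), $\mathbb P(U_h>0)\ge(\mathbb EU_h)^2/\mathbb EU_h^2$ is bounded away from zero. By continuity, $\Xi$ has a zero in $[1,2]^K$ with positive probability. As in Step 2 of Appendix B, $\Pi R$ then almost surely has a zero in $[2^k,2^{k+1}]^K$ for some $k\ge0$.

Let the rule take the smallest $k\ge0$ for which some $\boldsymbol N\in[2^kn,2^{k+1}n]^K$ has $|\Pi\eta|^2\le\epsilon/n$, and select such an $\boldsymbol N$. By (2), its total sample size satisfies (15). Step 4 of Appendix B completes the proof. ∎

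## APPENDIX E: PROOF OF THEOREM 3

Suppose that a family is weakly asymptotically pointwise optimal under $\mathbb P_x$. Comparison with the fixed allocation $n\boldsymbol 1$ shows that it is order-optimal. Along a subsequence, $(\boldsymbol N(T)/n,R_n)$ therefore converges in law to some $(\boldsymbol s,R)$ with $\boldsymbol s\in(0,\infty)^K$. With $y\triangleq R(\boldsymbol s)$, the same comparison and (5) give
$$\Phi(\boldsymbol s)+H(y)\le\Phi(\boldsymbol 1)+H(R(\boldsymbol 1))\quad\text{almost surely}. \tag{19}$$

Next, for $h\in\{1,1/2,1/3,\dots\}$, consider the competitor that follows the family and then takes $\lfloor hn\rfloor$ further measurements from agent $i$. In the limit, it replaces $s_i$ by $s_i+h$ and $y^i$ by $(s_iy^i+\sqrt h\,\gamma)/(s_i+h)$, where $\gamma\sim\mathcal N(0,\Sigma_i)$ is independent of $(\boldsymbol s,y)$. The limiting cost changes by
$$\sqrt h\ \gamma^T\nabla_{y^i}H(y)/s_i+O(h).$$
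By optimality, this change is almost surely nonnegative for each $h$. Letting $h\to0$ forces $\nabla_{y^i}H(y)=0$ for every $i$. Since $H$ is a quadratic form, $H(y)=0$ almost surely.

On the other hand, $\mathcal K\triangleq\{\Phi\le\Phi(\boldsymbol 1)+2\}$ is a compact subset of $(0,\infty)^K$ containing $\boldsymbol 1$. Some parameter is shared, so $H$ is not identically zero. By the support theorem for Brownian motion, with positive probability $1<H(R(\cdot))<2$ throughout $\mathcal K$. On this event, (19) gives $\boldsymbol s\in\mathcal K$, and hence $H(y)>1$. This is a contradiction.

The argument uses countably many competitors, none of which depends on $x$. Optimality under the joint law would imply that, along one sequence $c\to0$, all these comparisons hold under $\mathbb P_x$ for prior-almost every $x$. The same contradiction follows. ∎
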